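# False causal links from condition selection in large time series networks

Claude

*Autonomous unpublished manuscript*

## Abstract

PCMCI reconstructs causal networks from time series by selecting conditions with the PC$_1$ algorithm and then applying the momentary conditional independence (MCI) test to the same data. Here we study the null distribution of the resulting statistic for linear Gaussian processes in the limit of infinite sample size. MCI is calibrated under every selection that retains the true parents if and only if it has no effect-size advantage over full conditioning. This covers all links at lag one. At longer lags PC$_1$ itself can destroy calibration. For a driver with many weakly coupled children and a large effect-size advantage $\lambda$, the MCI statistic with a completely independent series is asymptotically *uniform*, on an interval of width proportional to $\sqrt{\lambda\log\log\lambda}/\log\lambda$. The false positive rate then tends to one, although all standard assumptions of causal discovery hold. The statistic can come within a polylogarithmic factor of what an exhaustive search for significance would achieve.

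## Introduction

How often does a causal discovery method link two time series that have nothing to do with each other? Does the answer depend on what else one of them drives? Such questions matter for climate modes and other hubs, which influence many measured variables at once.

The PCMCI method of Runge et al. [1] addresses large networks in two stages. PC$_1$ selects candidate parents at a deliberately liberal level $\alpha$, and MCI then tests every link given the candidate parents of both of its ends. Ref. [1] proves that MCI has at least the effect size of conditioning on the whole past (FullCI). Its argument for calibration uses the true parents. The authors note that the test does not account for the selection step, and report that their experiments show no resulting inflation. The follow-up method PCMCI$^+$ also comes without a formal proof of false positive control [2].

That selection can distort subsequent tests is classical [3]. The best known negative results rely on coefficients so small that relevant variables are missed [4,5], which in causal terms is a near violation of Faithfulness. Double selection guards against this problem in regression [6] and in Granger causality testing [7], and there are corrections for effects estimated after causal discovery [8]. Berk et al. [9] showed that a null statistic can be of order $\sqrt K$ with $K$ covariates if one searches all conditioning sets for the most significant. None of these results describes PC$_1$ on a faithful process, where it eventually misses no parent and never tries to enlarge the tested statistic.

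We determine which links are immune to selection. We then analyze all rounds of PC$_1$ on a hub network and obtain the limiting law of the reported statistic. To our knowledge this is the first null law for PCMCI that includes its selection step. It shows that a routine selection algorithm nearly reaches the worst-case order of ref. [9], on a target that is pure noise.

## Causal discovery with selected conditions

### Motivating example

The motivating example of ref. [1] adds to a climate index one child that is irrelevant for the target. FullCI conditions on this child and loses power. Consider now $K$ such children:

$$
X_t=\eta^X_t,\qquad Z^k_t=aX_{t-1}+\eta^{Z,k}_t\quad(k\le K),\qquad Y^j_t=\eta^{Y,j}_t\quad(j\le J).\tag{1}
$$

The noise terms are independent and standard normal, $a>0$, and $1\le J\le K^2$. This process is stationary and causally sufficient. It is faithful because its graph is a forest with nonzero coefficients. No series is autocorrelated and no variable has more than one parent.

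We test the absent link $X_{t-\tau}\to Y_t$, where $Y=Y^1$ and $2\le\tau\le\tau_{\max}$. Neither end has any parents, so the ideal MCI test is an ordinary correlation test. But PC$_1$ also retains some children $Z^k_{t-\tau+1}$ as false parents of $Y_t$, however long the time series is. Conditioning on any *fixed* set of them would leave the test calibrated. The question is what happens for the set that PC$_1$ picks.

### Effect-size advantage

For a general pair $(X_{t-\tau},Y_t)$ let $S_0$ consist of the true parents of both variables, excluding $X_{t-\tau}$. With $\mathbf X^-_t$ denoting the whole past, define $\lambda\ge0$ by

$$
1+\lambda=\frac{\operatorname{Var}(X_{t-\tau}\mid S_0)}{\operatorname{Var}(X_{t-\tau}\mid \mathbf X_t^-\setminus\{X_{t-\tau}\})}.\tag{2}
$$

When the link is present, $1+\lambda$ is the factor by which $\rho^2/(1-\rho^2)$ is larger for the MCI partial correlation than for the FullCI partial correlation. In model (1), $\lambda=Ka^2$.

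## Results

All results concern the partial correlation implementation with fixed $\alpha\in(0,1)$. The sample length $T$ tends to infinity before any other limit is taken.

### Links that are immune to selection

The MCI statistic of an absent link is asymptotically standard normal under every selection rule that retains the true parents if and only if $\lambda=0$ (Theorem 1). In particular, PCMCI is calibrated at lag one for every faithful linear Gaussian process. At longer lags one obtains a calibrated test by also conditioning on the estimated children of the driver before time $t$ and on their other estimated parents. This repair gives up the effect-size advantage.

### Null distribution for a hub

Let $c$ be the two-sided normal critical value at level $\alpha$, and let $\varphi$ be the standard normal density. Let $K\to\infty$ in model (1). If $\lambda\to0$, the MCI statistic tends to $\mathcal N(0,1)$. If $\lambda\to\infty$ and $a\le(\log K)^{-\nu}$, for an absolute constant $\nu$, then (Theorem 2)

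$$
\frac{\text{MCI statistic}}{\sigma_\lambda}\ \Longrightarrow\ \mathrm{Uniform}[-1,1],
\qquad
\sigma_\lambda=\frac{c\,\varphi(c)}{\sqrt\alpha}\;\frac{\sqrt{\lambda\log\log\lambda}}{\log\lambda}.\tag{3}
$$

For $\alpha=0.2$ the prefactor is about $0.50$.

The mechanism is as follows. Chance correlations with $Y_t$ behave like one more draw from the process, so the hub receives a score $\xi$ and its children receive scores $a\xi+\varepsilon_k$. Each round of PC$_1$ implicitly estimates $\xi$ from the top-ranked children and discards the children whose scores lie near the resulting prediction. Since variables are ranked by their *smallest* statistic so far, the discarded window is centered according to the midrange of all past estimates. This midrange differs from $\xi$ by an error that evolves like a Brownian motion reflected in a narrow interval, and so becomes uniform. The survivors are therefore a biased sample, and MCI divides their bias by a standard error of order $\lambda^{-1/2}$.

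### False positives and false discoveries

Corollary 1 draws three consequences. The false positive rate tends to one at every significance level, even if $\alpha$ is chosen from a finite grid by AIC. With many independent series $Y^j$, the proportion of false links among all reported links tends to one, even after Bonferroni or Benjamini–Hochberg adjustment. Finally, the statistic can exceed $\sqrt K/(\log K)^{\nu+1}$, while no choice of conditions can push it beyond $(1+o(1))\sqrt K$.

## Discussion and conclusion

A single quantity governs both the effect-size advantage of MCI and its exposure to selection. Once the parents of the target are given, any fixed conditioning set yields an asymptotically calibrated test, whatever the autocorrelation (Lemma 1). What the parents of the driver add in this limit is protection against selection. The protection is complete at lag one and can fail entirely from lag two on.

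These findings do not contradict the population results of ref. [1], which assume error-free tests. Nor do they contradict its experiments, where $\lambda$ is at most of order one. Our example also does not apply to PCMCI$^+$, which retests only those lagged links that survive the first stage [2]. In model (1), PC$_1$ correctly discards the hub and MCI then reinstates it.

We do not determine the null law for fixed $\lambda\in(0,\infty)$, for fixed coupling $a$, or for finite $T$. The error terms behind (3) decay very slowly, so it should not be used as a numerical approximation for moderate networks. It does show that Causal Sufficiency, Faithfulness, a correctly specified test and unlimited data together do not imply any bound below one on the false positive rate of PCMCI.

## Materials and Methods

All results are analytical, and the Supplement gives formal statements and proofs. Besides textbook probability we use the strong approximation of Komlós, Major and Tusnády [10], stated in Sect. S3.4.

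# Supplementary Material

## S1 Setting

We consider a stable Gaussian vector-autoregressive process of order at most $\tau_{\max}$. Its noise terms are independent across components and time and have positive variances. Fix a target $Y_t$ with parents $\mathcal P(Y_t)$, and let $\mathcal W$ be the set of all variables at lags $1,\dots,2\tau_{\max}$. We write $z_T(V|S)$ for the partial correlation $t$-statistic of $V$ and $Y_t$ given $S$. Let $\Phi$ be the standard normal distribution function and $Q=1-\Phi$, so that $2Q(c)=\alpha$.

PC$_1$ (Algorithm S1 of ref. [1]) starts from the list of all variables at lags $1,\dots,\tau_{\max}$. Round $p=0,1,\dots$ is executed if the list has at least $p+1$ members, and it tests each member given the first $p$ other members. The *key* of a variable is its smallest absolute statistic so far. After each round, members that were not significant at level $\alpha$ are removed and the list is sorted by decreasing key. We call these rounds *ordinary*.

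In ref. [1] the algorithm stops after the ordinary rounds. Under the stopping rule as corrected in 2026 [2], they may be followed by *closing* rounds, which test each member given all others. Our results hold for both versions.

The final list is $\widehat{\mathcal P}(Y_t)$. The MCI statistic is $z_T(X_{t-\tau}|\widehat S)$ with $\widehat S=\big(\widehat{\mathcal P}(Y_t)\cup\widehat{\mathcal P}(X_{t-\tau})\big)\setminus\{X_{t-\tau}\}$.

## S2 Immunity to selection

**Theorem 1 (Calibration under arbitrary selection).** *Let $X=X_{t-\tau}\notin\mathcal P(Y_t)$ with $1\le\tau\le\tau_{\max}$. The following are equivalent.*

1. *$\lambda=0$.*
2. *$z_T(X|\widehat S)\Rightarrow\mathcal N(0,1)$ for every data-dependent $\widehat S\subseteq\mathcal W\setminus\{X\}$ that contains $S_0$ with probability tending to one.*

*Both hold if $X$ has no child before time $t$, in particular if $\tau=1$. For any $\lambda$, the convergence in 2 holds if $\widehat S$ also contains, with probability tending to one, the children of $X$ before time $t$ and their other parents.*

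Under Faithfulness every test statistic of a true parent diverges, so PC$_1$ retains all true parents with probability tending to one. Theorem 1 therefore applies to PCMCI and to the repair described in the main text. Its positive part is the principle behind double selection [6,7]. The proof uses the following standard lemma.

**Lemma 1.** *Let $g=(g_V)_{V\in\mathcal W}$ be a centered Gaussian vector with the covariance of $\mathcal W$. Jointly over all $V$ and $S$ with $\mathcal P(Y_t)\subseteq S\subseteq\mathcal W\setminus\{V\}$,*

$$
z_T(V|S)\ \Rightarrow\ z(V|S):=\frac{g_V-\mathbb E[g_V|g_S]}{\sqrt{\operatorname{Var}(g_V|g_S)}}.
$$

*Proof.* Let $\eta_t$ be the standardized noise of $Y_t$, and let $g^T_V$ be $T^{-1/2}$ times the sum over $t$ of $V\eta_t$. The summands are stationary ergodic martingale differences, so $g^T\Rightarrow g$. Since $S$ contains the parents, the sample residual of $Y_t$ on $S$ is proportional to that of $\eta_t$. Hence $z_T(V|S)=(g^T_V-\hat b^\top g^T_S)/\hat s+o_P(1)$, where $\hat b$ and $\hat s$ are the coefficients and the residual standard deviation in the sample regression of $V$ on $S$. These converge to their population values. ∎

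The same limits hold for $\sqrt T$ times the sample partial correlations, so it does not matter which of the two is used for ranking below.

*Proof of Theorem 1.* If $\lambda=0$, the projections of $X$ on all sets $S$ with $S_0\subseteq S\subseteq\mathcal W\setminus\{X\}$ coincide. The finitely many limits $z(X|S)$ are then one and the same standard normal variable, which gives 2.

The parents of $X$, its children before time $t$, and their other parents form its Markov blanket in the past. This blanket lies in $\mathcal W$. Applying the same argument with $S_0$ enlarged by the blanket proves the last statement. If there are no such children, the blanket lies in $S_0$ and $\lambda=0$.

If $\lambda>0$, then $z(X|S_0)$ and $z(X|\mathcal W\setminus\{X\})$ are standard normal with correlation $(1+\lambda)^{-1/2}<1$. The rule that picks whichever of these two sets gives the larger absolute statistic violates 2. ∎

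## S3 Null distribution for a hub

**Theorem 2 (Uniform null law).** *Consider model (1) with $2\le\tau\le\tau_{\max}$. As $T\to\infty$, the MCI statistic of $X_{t-\tau}\to Y_t$ converges in distribution to a random variable $z_K$. Now let $K\to\infty$ with $\alpha,\tau,\tau_{\max}$ fixed, with $a$ and $J\le K^2$ depending on $K$, and with $\lambda=Ka^2$.*

1. *If $\lambda\to0$, then $z_K\Rightarrow\mathcal N(0,1)$.*
2. *There is an absolute constant $\nu$ such that, if $\lambda\to\infty$ and $a\le(\log K)^{-\nu}$, then $z_K/\sigma_\lambda\Rightarrow\mathrm{Uniform}[-1,1]$, with $\sigma_\lambda$ as in (3).*

The proof needs four lemmas. Lemmas 2 and 3 analyze a continuous process, and Lemmas 4 and 5 show that PC$_1$ follows it.

Put $\ell=\log K$ and $L=2\log\lambda$. We write $\tilde O(x)$ for a quantity bounded by $C_0\ell^{k}x$, uniformly in all indices, where $k$ is absolute and $C_0$ depends only on $\alpha$ and $\tau_{\max}$. We choose $\nu$ so large that each of the finitely many factors $C_0\ell^k$ below is eventually at most $a^{-1/100}$. Sects. S3.2–S3.5 work under the assumptions of part 2.

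### S3.1 Reduction to a Gaussian problem

Since $Y_t$ has no parents, Lemma 1 covers every test that PC$_1$ performs for this target. Almost surely no limit statistic has modulus $c$.

There are also no ties between different variables. Suppose that $z(V|S)=\pm z(V'|S')$ as linear forms in $g$, with $V\ne V'$. Then $V'\in S$, so the left side is uncorrelated with $g_{V'}$, whereas the right side is not. The output of PC$_1$ is thus almost surely a locally constant function of the limit statistics. By the continuous mapping theorem we may run PC$_1$ on the numbers $z(V|S)$ with threshold $c$.

The scores of the candidates split into independent groups. There are $J\tau_{\max}+1$ *singletons*, namely $X_{t-1}$ and the lags of the $Y^j$, whose statistics never change. There are also $\tau_{\max}$ *stars*. Each has a hub score $\xi$ and child scores $\zeta_k=a\xi+\varepsilon_k$, with $\xi,\varepsilon_1,\dots,\varepsilon_K$ independent standard normals. The hub of the oldest star is not a candidate.

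Suppose that a conditioning set contains the children $A$ of a star but not its hub. With

$$
w(A)=\mathbb E[\xi\mid\zeta_A]=\frac{a\sum_{k\in A}\zeta_k}{1+a^2|A|},
$$

the statistics of the hub and of a child $k\notin A$ are

$$
z(\mathrm{hub}|A)=\sqrt{1+a^2|A|}\,\big(\xi-w(A)\big),\qquad
z(k|A)=\frac{\zeta_k-a\,w(A)}{\sqrt{1+a^2/(1+a^2|A|)}}.\tag{S1}
$$

We have $|a\,w(A)|\le\max_k|\zeta_k|$. Adding or deleting one child therefore changes $w(A)$ by at most $2a\max_k|\zeta_k|$.

The set $\widehat{\mathcal P}(X_{t-\tau})$ lies outside the star of $X_{t-\tau}$ and does not affect the limit. This proves the first assertion of Theorem 2, with

$$
z_K=z(\mathrm{hub}|A_{\rm out}),\tag{S2}
$$

where $A_{\rm out}$ is the set of children of $X_{t-\tau}$ in the final list.

### S3.2 A change of time

For a threshold $r$ decreasing from $\infty$ to $c$, define

$$
D=1+2\lambda Q(r),\qquad H=2\lambda r\varphi(r),\qquad v=\lambda\,\mathbb E[\varepsilon^2;|\varepsilon|>r]=D+H-1,
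$$

$$
s=\frac{v}{1+v},\qquad y=\log(1+v),\qquad \kappa=\frac{D}{1+v}.
$$

The time $s$ increases from $0$ to a value $s_*$ with $1-s_*\asymp1/\lambda$. We regard $\kappa=\kappa_s\in(0,1]$ as a function of $s$. Differentiation gives

$$
|dy/dr|\le r,\qquad ds/dy=1-s,\qquad d\kappa/dy=r^{-2}-\kappa.\tag{S3}
$$

The definition of $v$ and the Mills bound $r\varphi\le(1+r^2)Q$ give $r^2(D-1)\le v\le(2+r^2)(D-1)$. Equivalently,

$$
1-s+\frac{s}{2+r^2}\le\kappa\le1-s+\frac{s}{r^2}.\tag{S4}
$$

In particular $\kappa\ge1-s$ and, by (S3), $d\kappa/ds\ge-1$.

Put $s'=1-L^{-3/2}$ and $s''=1-L^{-4}$. Since $\log v=(L-r^2)/2+\log r+O(1)$, we have $r^2\sim L$ uniformly for $s\in[1/2,s'']$. By monotonicity, $r^2\ge(1-o(1))L$ on $[0,s'']$ and $r^2\le(1+o(1))L$ on $[1/2,s_*]$. Hence (S4) yields

$$
\kappa_s\ge(1-o(1))(1-s+1/L)\ \text{ on }[0,s_*],\qquad \kappa_s\sim1-s+1/L\ \text{ uniformly on }[0,s''].\tag{S5}
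$$

As $L\le2\ell$, eventually $1/\kappa\le3\ell$ throughout.

### S3.3 Brownian motion perturbed by its midrange

For a path $W$ with $W_0=0$, let $M^+$ and $M^-$ be its running maximum and minimum. Put

$$
C=\tfrac12(M^++M^-),\qquad R=\tfrac12(M^+-M^-).
$$

Given an input path $\Theta$ with $\Theta_0=0$, consider the equation

$$
\kappa W+(1-\kappa)C=\Theta.\tag{S6}
$$

Equivalently, $W_s=F(s,C_s)$ with $F(s,x)=x+(\Theta_s-x)/\kappa_s$. For constant $\kappa$ and Brownian input this is, up to scaling, a doubly perturbed Brownian motion. The contraction argument below is adapted from that theory [11,12].

**Lemma 2.** *On a compact time interval let $\Theta$ be continuous, and let $\kappa$ be continuous with values in $[\underline\kappa,1]$, where $\underline\kappa>0$. Then (S6) has a unique continuous solution, which is adapted to $\Theta$. If a continuous function or finite step function $\tilde W$ solves (S6) with input $\tilde\Theta$, then*

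$$
\sup|M^\pm-\tilde M^\pm|\le\frac{2}{\underline\kappa}\,\sup|\Theta-\tilde\Theta|.
$$

*Proof.* Equation (S6) can be written as

$$
\frac{2\Theta-(1-\kappa)M^\mp}{1+\kappa}=\frac{2\kappa W+(1-\kappa)M^\pm}{1+\kappa}.\tag{S7}
$$

The right side is a convex combination of $W$ and $M^\pm$. So every solution satisfies

$$
M^+_s=\sup_{u\le s}\frac{2\Theta_u-(1-\kappa_u)M^-_u}{1+\kappa_u},\qquad
M^-_s=\inf_{u\le s}\frac{2\Theta_u-(1-\kappa_u)M^+_u}{1+\kappa_u}.
$$

The right sides define a contraction on pairs of functions in the supremum norm, with constant at most $1-\underline\kappa$, and they are 2-Lipschitz in $\Theta$. This proves the estimate and uniqueness.

Picard iteration gives a continuous adapted fixed point. Define $W$ from it by (S6). Then (S7) shows that $W\le M^+$, and that $W_u=M^+_s$ at any time $u\le s$ attaining the supremum. Hence $M^+$ is the running maximum of $W$, and likewise for $M^-$. ∎

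**Lemma 3.** *Let $\Theta$ be a standard Brownian motion, let $\kappa$ be as in Sect. S3.2, and put $\bar\delta=\sqrt{\log L}/L$. Then $\sup|C|\le\sup|\Theta|$ and, as $\lambda\to\infty$,*

$$
R^2_{s'}=(1+o_P(1))\log L,\qquad R^2_{s_*}=O_P(\log L),\qquad
\frac{\Theta_{s_*}-C_{s_*}}{\bar\delta}\Rightarrow\mathrm{Uniform}[-1,1].
$$

*Proof.* Put $U=W-C$ and $\delta=\kappa R$. Then $\Theta-C=\kappa U\in[-\delta,\delta]$. The process $C$ increases only when $\Theta-C=\delta$ and decreases only when $\Theta-C=-\delta$. Considering the first time at which $C$ reaches a given level, we obtain for $u_0\le s$

$$
|C_s-C_{u_0}|\le\sup_{u_0\le u\le s}\big(|\Theta_u-C_{u_0}|-\delta_u\big)^+.\tag{S8}
$$

Taking $u_0=0$ gives $\sup|C|\le\sup|\Theta|$.

*Growth of the range.* Since $U\,dC=R\,dR$, Itô's formula for $(\Theta-C)^2/\kappa$ gives

$$
R_s^2=\Lambda_s+2\int_0^sU\,d\Theta-\kappa_sU_s^2-\int_0^sU^2\,d\kappa,\qquad \Lambda_s=\int_0^s\frac{du}{\kappa_u}.\tag{S9}
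$$

Second moments are finite by Lemma 2 with $\tilde\Theta=0$. Using $|U|\le R$ and $d\kappa/ds\ge-1$, we get $\mathbb ER_s^2\le\Lambda_s+\int_0^s\mathbb ER_u^2\,du$. Gronwall's inequality then gives $\mathbb ER_s^2\le e\Lambda_s$. By (S5), $\Lambda_s\sim\log L$ on $[s',s_*]$, which proves the bound on $R_{s_*}$.

We now bound the other terms of (S9) at $s=s'$ and $s=s''$.

- Since $\Lambda_u\le-\log(1-u)$, we have $\int_0^{s_*}\mathbb ER_u^2\,du\le e$. So the stochastic integral and the integral against the negative part of $d\kappa$ are $O_P(1)$.
- By (S3), the positive part of $d\kappa$ has mass at most $\int r^{-2}dy=O(L^{-1}\log L)$ on $[0,s'']$. Its contribution has mean $O(L^{-1}\log^2L)$.
- The term $\kappa_sU_s^2$ has mean $O(L^{-1}\log L)$.

Thus $R_s^2=(1+o_P(1))\log L$ at both times. Monotonicity of $R$ and (S5) now give, uniformly,

$$
\delta_s=(1+o_P(1))\bar\delta\ \text{ on }[s',s''],\qquad \delta_s\ge(1-o_P(1))\bar\delta\ \text{ on }[s'',s_*].\tag{S10}
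$$

*Mixing.* On $[s',s'']$ let $\Theta-\tilde C$ be the Skorokhod reflection of $\Theta-C_{s'}$ in the fixed interval $[-\delta_{s'},\delta_{s'}]$. Put $h=\sup_{[s',s'']}|\delta_s-\delta_{s'}|=o_P(\bar\delta)$. We use the usual comparison argument for play operators [13]. While $C-\tilde C>h$, the process $C$ cannot increase, since that would require

$$
C=\Theta-\delta\le\tilde C+\delta_{s'}-\delta\le\tilde C+h.
$$

For the same reason $\tilde C$ cannot decrease. By symmetry, $|C-\tilde C|\le h$ throughout.

Given the past at time $s'$, the process $(\Theta-\tilde C)/\delta_{s'}$ is a reflecting Brownian motion in $[-1,1]$ run for time $(s''-s')/\delta_{s'}^2=(1+o_P(1))\sqrt L/\log L$. This time diverges. Reflecting Brownian motion converges to the uniform law, uniformly in its starting point, so $(\Theta_{s''}-C_{s''})/\bar\delta\Rightarrow\mathrm{Uniform}[-1,1]$.

*The remaining time.* After $s''$ the path $\Theta$ moves by $O_P(L^{-2})=o_P(\bar\delta)$. By (S8) and (S10), $C$ also moves by $o_P(\bar\delta)$. ∎

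### S3.4 Sums over selected children

Fix a star. With probability tending to one, all $|\varepsilon_k|\le3\sqrt\ell$ and, for all intervals $I$,

$$
\#\{k:\varepsilon_k\in I\}=K\Phi(I)+O\big(\sqrt{K\Phi(I)\ell}+\ell\big),\tag{S11}
$$

where $\Phi(I)$ is the normal measure of $I$. This follows from Bernstein's inequality and a union bound over intervals with endpoints $\Phi^{-1}(i/K)$.

By ref. [10] there is a Brownian bridge $\mathbb B$, which we take independent of $\xi$, such that with probability tending to one

$$
\sup_x\big|\#\{k:\varepsilon_k\le x\}-K\Phi(x)-\sqrt K\,\mathbb B(\Phi(x))\big|=O(\ell).
$$

The functions $x\mathbf 1\{|x|>r\}$ have mean zero. Their integrals against $\sqrt\lambda\,d\mathbb B(\Phi(x))$ therefore have covariance $v(\max(r,r'))$, and can be written as $B(v(r))$ for a Brownian motion $B$ independent of $\xi$. Truncate these functions at $3\sqrt\ell$ and integrate by parts. Since $v(3\sqrt\ell)=o(a^2)$, we obtain with probability tending to one

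$$
a\sum_{|\varepsilon_k|>r}\varepsilon_k=B(v(r))+\tilde O(a)\qquad\text{for all }r\in[c,3\sqrt\ell].\tag{S12}
$$

Neither (S11) nor (S12) requires $\lambda\to\infty$. Now define

$$
\Theta_s=\frac{v\xi+B(v)}{1+v}\quad\text{for }s=\frac v{1+v},\qquad \Theta_1=\xi.
$$

Its covariance is $\min(s,u)$, so $\Theta$ is a standard Brownian motion on $[0,1]$. Let $W,M^\pm,C$ solve (S6) with this input.

We work on the event $\mathcal E$ on which all singleton scores are at most $3\sqrt\ell$ in modulus, and every star satisfies the bounds above together with

$$
|\xi|\le L^{1/4},\qquad|\Theta_s-\Theta_u|\le\ell|s-u|^{1/3}\ \text{ for all }s,u,\qquad|\Theta_{1/2}|\ge2/\ell,
$$

$$
\sup|M^\pm|\le\ell/2,\qquad M^-_{s'}+1<\xi<M^+_{s'}-1.
$$

By $J\le K^2$, the Hölder continuity of Brownian motion, and Lemma 3, $\mathbb P(\mathcal E)\to1$.

**Lemma 4.** *On $\mathcal E$, let $r\in[c,3\sqrt\ell]$ and $|x_\pm|\le5\ell$. Let $A$ agree with the set $\{k:\varepsilon_k\notin[-r+ax_-,\,r+ax_+]\}$, except possibly at indices for which $\varepsilon_k$ is within $a^{3/2}$ of an endpoint. Then*

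$$
1+a^2|A|=D\,(1+\tilde O(a)),\qquad w(A)=F\Big(s,\ \xi+\frac{x_++x_-}2\Big)+\tilde O(\sqrt a),
$$

*where $D$ and $s$ are evaluated at $r$.*

*Proof.* The set $A$ differs from $\{k:|\varepsilon_k|>r\}$ only in two intervals of length $\tilde O(a)$ around $\pm r$. On them the normal density is $\varphi(r)(1+\tilde O(a))$. By (S11) they contain $\tilde O(Ka\varphi(r)+1)$ points. The Mills bound gives $\lambda\varphi(r)=\tilde O(D)$, and the first claim follows from (S11).

Near $\pm r$, the signed number of indices gained by $A$ is

$$
\mp Ka\varphi(r)x_\pm+\tilde O\Big(Ka^{3/2}\varphi(r)+\sqrt{Ka\varphi(r)}+1\Big),
$$

and each index involved has $\varepsilon_k=\pm r+\tilde O(a)$. With $\bar x=(x_++x_-)/2$, equation (S12) therefore gives

$$
a\sum_{k\in A}\varepsilon_k=B(v)-H\bar x+\tilde O(\sqrt a)D.
$$

Adding $a^2|A|\xi$ and using $D-1=v-H$, we find

$$
a\sum_{k\in A}\zeta_k=(1+v)\Theta_s-H(\xi+\bar x)+\tilde O(\sqrt a)D.
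$$

Now divide by $1+a^2|A|$, and use $(1+v)/D=1/\kappa\le3\ell$ and $H/D=1/\kappa-1$. ∎

### S3.5 Following PC$_1$ through all rounds

Append one further closing round to the run, of which we use only the list at its start. Let $\mathcal T_p$ be the first $p$ members of the list in an ordinary round $p$, and the whole list in a closing round. For a given star let $A_p$ be its children in $\mathcal T_p$, and put

$$
w_p=w(A_p),\qquad m^+_p=\max_{q\le p}w_q,\qquad m^-_p=\min_{q\le p}w_q,\qquad m_p=\tfrac12(m_p^++m_p^-).
$$

Thus $w_0=0$. We also set $m_{-1}=0$.

All stars share one clock. Take the numbers $\max(c,|\varepsilon_k|)$ for the children of all stars and $\max(c,|g_V|)$ for the singletons. Sort them as $\bar r_1\ge\bar r_2\ge\cdots$, pad the sequence with $c$, and put $\bar r_0=\infty$. No $\varepsilon_k$ lies strictly between two consecutive terms. By (S11) such an interval has normal measure $O(\ell/K)$, and hence

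$$
y(\bar r_{p+1})-y(\bar r_p)=\tilde O(a^2).\tag{S13}
$$

Set $r_p=\bar r_p$ in ordinary rounds and $r_p=c$ in closing rounds. Write $s_p$ and $y_p$ for the corresponding values of $s$ and $y$, and put $\Delta=a^{1/4}$.

**Lemma 5.** *On $\mathcal E$ and for large $K$, the following hold for every round $p\ge1$ and every star.*

*(a) No hub is among the first $p+1$ members in an ordinary round, or in the list in a closing round.*

*(b) $y_p-y_{p-1}=\tilde O(a)$, $\ 1+a^2|A_p|=D(r_p)(1+\tilde O(a))$, and $\ w_p=F(s_p,m_{p-1})+\tilde O(\sqrt a)$.*

*(c) $|w_p-w_{p-1}|\le2\ell\Delta$ and $|m^\pm_p-m^\pm_{p-1}|\le\Delta$.*

*(d) $|m_p^\pm-M^\pm_{s_p}|\le a^{1/5}$.*

*Proof.* We use induction on $p$. Round 0 has empty conditioning sets and satisfies $w_0=F(0,0)$. The constants in (b) will come directly from Lemma 4 and (S13), so they do not grow with $p$.

*Step 1: keys.* By (d), $|w_q|\le\ell$ for $q<p$. By (a), a child $k$ tested in round $q<p$ was conditioned on no hub, and on a set of children that differs from $A_q$ in at most two elements. By (S1) its statistic was $\zeta_k-aw_q+\tilde O(a^2)$.

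Call the maximum of $c$ and the key the *truncated key*, so that removed variables have truncated key $c$. All the centers $aw_q$ lie in an interval of length $2a\ell<c/2$. After round $p-1$, child $k$ therefore has truncated key

$$
\max\big(c,\ d_k+\tilde O(a^2)\big),\qquad d_k=\max\big(\zeta_k-am^+_{p-1},\ am^-_{p-1}-\zeta_k\big).\tag{S14}
$$

This includes removed children, for which $d_k\le c+\tilde O(a^2)$.

The value (S14) is within $3a\ell$ of $\max(c,|\varepsilon_k|)$. Hence the $j$-th largest truncated key $\rho_j$ among non-hubs, again padded with $c$, satisfies $|\rho_j-\bar r_j|\le3a\ell$ for every $j$.

If $p$ is the first closing round, the list has at most $p$ members. Then $\rho_{p+1}=c$ and $\bar r_{p+1}\le c+3a\ell$. Together with (S3) and (S13), this gives $y_p-y_{p-1}=\tilde O(a)$. For other rounds the same bound is immediate. By (S3) and the Hölder bound, $\kappa$ varies by $\tilde O(a)$ and $\Theta$ by $\tilde O(a^{1/3})$ on $[s_{p-1},s_p]$.

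*Step 2: hubs.* Suppose first that $s_{p-1}\le s'$. Then $y_p\le\frac32\log L+o(1)$, so round $p$ is ordinary and $\bar r_{p+1}^2\ge(1-o(1))L$. At least $p+1$ non-hubs have keys above $\sqrt L/2$, while a hub has key at most $|\xi|\le L^{1/4}$. This proves (a) in this case.

Otherwise, let $q\le p-1$ be the first round with $s_q>s'$. By (d) and the definition of $\mathcal E$, $m_q^-<\xi<m_q^+$. By (c), some $j\le q$ has $|\xi-w_j|\le2\ell\Delta$. By (b), $1+a^2|A_j|\le2e^{y_q}=O(L^{3/2})$. If the hub was still listed in round $j$, it was tested given $\mathcal T_j$, and by (S1) its statistic had modulus $\tilde O(\Delta)<c$. So every hub has already been removed, and (a) holds again.

*Step 3: the current estimate.* By (a), $\mathcal T_p$ consists of the listed non-hubs with key at least $\rho$. Here $\rho=\rho_p$ in an ordinary round and $\rho=c$ in a closing round, so $|\rho-r_p|\le3a\ell$. By (S14), Lemma 4 applies to $A_p$ with

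$$
r=r_p,\qquad x_\pm=m^\pm_{p-1}-\xi\pm(\rho-r_p)/a.
$$

Since $\xi+(x_++x_-)/2=m_{p-1}$, this completes (b).

*Step 4: no overshoot.* Put $G=1/\kappa_{s_{p-1}}-1\in[0,3\ell]$. Subtracting (b) at two consecutive rounds gives

$$
w_p-w_{p-1}=-G\,(m_{p-1}-m_{p-2})+\tilde O(a^{1/3}).
$$

At most one of $m^\pm$ moves in a round, so $|m_{p-1}-m_{p-2}|\le\Delta/2$. Hence $|w_p-w_{p-1}|\le2\ell\Delta$.

If $G\le1$ or $m_{p-1}\ge m_{p-2}$, the same identity gives $w_p-m^+_{p-1}\le w_p-w_{p-1}\le\Delta$.

In the remaining case $w_{p-1}=m^-_{p-1}$. Also $s_{p-1}>1/2$, because $1-s_{p-1}\le\kappa_{s_{p-1}}<1/2$. By (S6), both $0$ and $\Theta_{1/2}$ lie in $[M^-_{1/2},M^+_{1/2}]$. So (d) yields

$$
m^+_{p-1}-m^-_{p-1}\ge2/\ell-2a^{1/5}>2\ell\Delta,
$$

and therefore $w_p<m^+_{p-1}$. In all cases $m^+$ rises by at most $\Delta$. The argument for $m^-$ is symmetric, which proves (c).

*Step 5: comparison.* Interpolate $q\mapsto s_q$ linearly to a nondecreasing function $s(u)$ on $[0,p]$. The path $W_{s(u)}$ solves (S6) with coefficient $\kappa_{s(u)}$ and input $\Theta_{s(u)}$. The step function $w_{\lfloor u\rfloor}$ solves it with the same coefficient and input

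$$
\tilde\Theta_u=\kappa_{s(u)}w_{\lfloor u\rfloor}+(1-\kappa_{s(u)})\,m_{\lfloor u\rfloor}.
$$

By (b), (c) and Step 1, $|\tilde\Theta_u-\Theta_{s(u)}|\le\Delta/2+\tilde O(a^{1/3})\le\Delta$. Lemma 2 bounds the difference of the running extrema by $6\ell\Delta\le a^{1/5}$, which is (d). ∎

### S3.6 Proof of Theorem 2

*Part 2.* In the appended round, $A_p=A_{\rm out}$ and $s_p=s_*$. At $r=c$ we have $D\sim\alpha\lambda$ and $H/D\to2c\varphi(c)/\alpha$. Lemma 5 gives $1+a^2|A_{\rm out}|\sim\alpha\lambda$ and

$$
w(A_{\rm out})=F(s_*,C_{s_*})+O(a^{1/5})=\Theta_{s_*}+\frac HD\big(\Theta_{s_*}-C_{s_*}\big)+O(a^{1/5}).
$$

Both $a^{1/5}$ and $\xi-\Theta_{s_*}=\Theta_1-\Theta_{s_*}=O_P(\lambda^{-1/2})$ are $o_P(\bar\delta)$. By (S1) and (S2),

$$
z_K=-\frac{2c\varphi(c)}{\sqrt\alpha}\sqrt\lambda\;\big(\Theta_{s_*}-C_{s_*}+o_P(\bar\delta)\big).
$$

Since $\bar\delta\sim\sqrt{\log\log\lambda}/(2\log\lambda)$, Lemma 3 proves (3).

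*Part 1.* Consider the star of $X_{t-\tau}$ and put $b=1+|\xi|$. We work on the event that $b\le\ell$, all $|\varepsilon_k|\le3\sqrt\ell$, and (S11) and (S12) hold.

Suppose that $|w(A)|\le1$ for all sets of children conditioned on so far. By (S1), every statistic of child $k$ so far is within $3ab$ of $\varepsilon_k$. This includes tests conditioned on the hub, where it equals $\varepsilon_k$.

The children $A$ in any initial segment of the current list therefore agree with $\{k:|\varepsilon_k|>r\}$ for some $r\in[c,3\sqrt\ell]$, except at indices with $|\varepsilon_k|$ within $3ab$ of $r$. By (S11) there are $O(Kab\,\varphi(r)+\ell)$ such indices. With (S12) and $v\le\lambda$, we obtain

$$
|w(A)|\le\Big|a\sum_{k\in A}\zeta_k\Big|\le\sup_{u\le\lambda}|B(u)|+O(\lambda b)+\tilde O(a).
$$

The right side does not depend on the round and is $o_P(1)$. Every conditioning set is an initial segment with at most one member deleted, and the deletion changes $w$ by $\tilde O(a)$. By induction, with probability tending to one the bound holds in all rounds and for $A_{\rm out}$. Since $a^2|A_{\rm out}|\le\lambda\to0$, we get $z_K=\xi+o_P(1)$. ∎

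## S4 False positives and false discoveries

**Corollary 1.** *In model (1) with $2\le\tau\le\tau_{\max}$, let first $T\to\infty$ and then $K\to\infty$.*

1. *Under the assumptions of Theorem 2, part 2, PCMCI reports $X_{t-\tau}\to Y_t$ with probability tending to one at every fixed significance level. This remains true if $\alpha$ is chosen from a fixed finite set by any data-dependent rule.*
2. *If $a=K^{-1/4}$ and $J=K^2$, the false discovery proportion tends to one in probability after Bonferroni or Benjamini–Hochberg adjustment at any fixed level.*
3. *If $a=(\log K)^{-\nu}$, then $|z_K|\ge\sqrt K/(\log K)^{\nu+1}$ with probability tending to one. For every $a$, $\max_S|z(X_{t-\tau}|S)|\le(1+o_P(1))\sqrt K$.*

*Proof.* 1) We have $\sigma_\lambda\to\infty$ and the uniform law has no atom at zero, so $|z_K|\to\infty$ in probability. A union bound covers finitely many values of $\alpha$.

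2) There are $O(K^4)$ tests, so the limiting Bonferroni critical value is $O(\sqrt{\log K})=o(\sigma_\lambda)$. Each link $X_{t-\tau}\to Y^j_t$ is therefore reported with probability tending to one, uniformly in $j$ by symmetry. By Markov's inequality, at least $K^2/2$ of these links are reported with probability tending to one. Only $K$ true links exist. The Benjamini–Hochberg procedure reports every link that Bonferroni's does.

3) Here $\sigma_\lambda\asymp\sqrt{K\log\log K}/(\log K)^{\nu+1}$, which gives the lower bound. Every $z(X_{t-\tau}|S)$ is a linear form of unit norm in $(\xi,\varepsilon_1,\dots,\varepsilon_K)$. It is thus bounded by the Euclidean norm of this vector, which is $(1+o_P(1))\sqrt K$. ∎

## References

1. Runge, J., Nowack, P., Kretschmer, M., Flaxman, S. & Sejdinovic, D. Detecting causal associations in large nonlinear time series datasets. arXiv:1702.07007 (2017).
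2. Runge, J. Discovering contemporaneous and lagged causal relations in autocorrelated nonlinear time series datasets. arXiv:2003.03685 (2020; corrected version, October 2026).
3. Freedman, D. A. A note on screening regression equations. *Am. Stat.* **37**, 152–155 (1983).
4. Leeb, H. & Pötscher, B. M. Model selection and inference: facts and fiction. *Econom. Theory* **21**, 21–59 (2005).
5. Kabaila, P. & Leeb, H. On the large-sample minimal coverage probability of confidence intervals after model selection. *J. Am. Stat. Assoc.* **101**, 619–629 (2006).
6. Belloni, A., Chernozhukov, V. & Hansen, C. Inference on treatment effects after selection among high-dimensional controls. *Rev. Econ. Stud.* **81**, 608–650 (2014).
7. Hecq, A., Margaritella, L. & Smeekes, S. Granger causality testing in high-dimensional VARs: a post-double-selection procedure. arXiv:1902.10991 (2019).
8. Chang, T.-H., Guo, Z. & Malinsky, D. Post-selection inference for causal effects after causal discovery. arXiv:2405.06763 (2024).
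9. Berk, R., Brown, L., Buja, A., Zhang, K. & Zhao, L. Valid post-selection inference. *Ann. Stat.* **41**, 802–837 (2013).
10. Komlós, J., Major, P. & Tusnády, G. An approximation of partial sums of independent RV's, and the sample DF. I. *Z. Wahrsch. Verw. Gebiete* **32**, 111–131 (1975).
11. Davis, B. Weak limits of perturbed random walks and the equation $Y_t=B_t+\alpha\sup\{Y_s:s\le t\}+\beta\inf\{Y_s:s\le t\}$. *Ann. Probab.* **24**, 2007–2023 (1996).
12. Carmona, P., Petit, F. & Yor, M. Beta variables as times spent in $[0,\infty[$ by certain perturbed Brownian motions. *J. London Math. Soc.* **58**, 239–256 (1998).
13. Krasnosel'skiĭ, M. A. & Pokrovskiĭ, A. V. *Systems with Hysteresis* (Springer, 1989).
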